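\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\Ub}{\overline{U}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A short proof of the Rademacher upper bound\\ for cross-validation errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Hong and Fisher bound the $K$-fold cross-validation error by the sum of the average training error, a Rademacher complexity and a sampling term. We give a short, self-contained proof of their theorem with its original constants, for light and heavy tails alike. The training folds serve as the ghost sample, one conditioning step bounds the variance, and Chebyshev's inequality finishes the argument. The proof needs only a second moment and allows a different fitted model in every round. It also avoids an invalid step in the original proof and shows that one of the two complexity terms can be dropped.
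\end{abstract}

\section{Introduction}

Cross-validation is used to choose among models, so it is useful to know how far the error it reports can rise above the training error. \citet{XHF20}, henceforth XHF, answer this question with a bound based on Rademacher complexity, which they then use to tune the lasso. In this paper we reduce the proof of that bound, their Theorem~3.2, to three short calculations.

\subsection{$K$-fold cross-validation}

In $K$-fold cross-validation ($K$-CV), a sample of size $n=Km$ is divided into $K\geqslant2$ folds of size $m$. Round $q$ fits a model $b_q$ to the data outside fold $q$. The mean loss of $b_q$ on those data is its \emph{training error}, and its mean loss on fold $q$ is its \emph{prediction error}. Averaging the prediction errors over the rounds gives the \emph{CV error}. The rounds are dependent, since each uses every observation.

\subsection{Relevant literature}

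The closest work is XHF, together with its precursor \citet{XHF17}. We know of no other proof of the theorem. XHF study the largest gap $U_q$ between prediction and training errors in round $q$. They control its variance by bounding $\E U_q^2$ from above and $(\E U_q)^2$ from below, through a long calculation that exchanges suprema and expectations at two sample sizes. A lemma on stationary processes then combines the rounds, and a further lemma handles heavy tails. Their lower bound uses $\|\cdot\|_{L^2}\leqslant\|\cdot\|_{L^1}$, which runs the wrong way on a probability space, so that step has to be replaced.

The ideas we use are classical. Symmetrization with a second, or ghost, sample goes back to \citet{VC71}; see also \citet{GZ84}. The largest gap between two halves of a sample is the maximal discrepancy of \citet{BBL02}, which \citet{BM02} and \citet{TZB15} compare with Rademacher complexity. Controlling the fluctuations of the norm of a sum by conditioning and the triangle inequality is the method of \citet{Yur74}, developed by \citet{deA81} and \citet{PS86}. Our variance bound is its two-summand case. It can also be viewed as an instance of the Efron--Stein inequality \citep{ES81,Ste86}.

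Related tools have been applied to $K$-CV for other purposes. \citet{KKV11} and \citet{AS17} use Efron--Stein inequalities for stable algorithms. \citet{Cor10} compares the CV error with the population error for empirical risk minimizers over classes of finite VC dimension.

\subsection{Contribution}

Our contribution is the short route to the theorem. We treat $U_q$ as the distance between two independent random functions, one of which is an average of copies of the other. Its mean and its variance can then each be bounded in one display, with no lower bound on $\E U_q$. Symmetry between the rounds replaces the lemma on stationary processes. The result is a single tail inequality, from which every case of the theorem follows by substitution. We quote no result from XHF or from empirical process theory, and the only concentration inequality we use is Chebyshev's.

Section~2 sets out the notation and Section~3 states the bounds. Section~4, which the main proof does not need, explains our reading of two definitions in XHF. Section~5 concludes, and the proofs are in Appendix~A.

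\section{Definitions and assumptions}

Fix a model class $\Lambda$ and a loss $Q(b,z)\geqslant0$, where $b\in\Lambda$ and $z=(y,\mathbf{x})$. For $f:\Lambda\to\mathbb{R}$, put $\|f\|=\sup_{b\in\Lambda}|f(b)|$.

\begin{definition}[Errors, gaps and the Orlicz norm]\label{def:errors}
Let $z_{j,i}$ be point $i$ of fold $j$.
\begin{enumerate}
\item The prediction and training errors of $b$ in round $q$ are
\[
\mathcal{R}_s^q(b)=\frac1m\sum_{i=1}^mQ(b,z_{q,i}),\qquad
\mathcal{R}_t^q(b)=\frac1{K-1}\sum_{j\ne q}\mathcal{R}_s^j(b).
\]
\item Their centered versions are $e_q(b)=\mathcal{R}_s^q(b)-\E Q(b,z)$ and $e_{-q}=\frac1{K-1}\sum_{j\neq q}e_j$. We write $\rho_q=\|e_q\|$.
\item The gap in round $q$ and the average gap are
\[
U_q=\|\mathcal{R}_s^q-\mathcal{R}_t^q\|=\|e_q-e_{-q}\|,\qquad \Ub=\frac1K\sum_{q=1}^KU_q.
\]
\item With $\gamma_l=\cov(U_1,U_{1+l})$, the total correlation between rounds is $V=\sum_{l=1}^{K-1}|\gamma_l|/\gamma_0$. We set $V=0$ if $\gamma_0=0$.
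\item The Orlicz norm is $\|Z\|_{\Psi_\nu}=\inf\{u>0:\E\exp(|Z|^\nu/u^\nu)<2\}$.
\end{enumerate}
\end{definition}

Here $V$ is the quantity $V_K[T_q]$ of XHF, as defined in the proof of their Lemma~3.1. The statement of that lemma omits the division by $\gamma_0$; see Section~4.

\subsection{Complexity measures for a model class}

\begin{definition}[Rademacher complexity]\label{def:rc}
Let $z_1,\dots,z_k$ be i.i.d.\ observations, and let $\omega_1,\dots,\omega_k$ be fair signs, independent of each other and of the data. Set
\[
\RC_k=\E\sup_{b\in\Lambda}\Big|\frac2k\sum_{i=1}^k\omega_iQ(b,z_i)\Big|,\qquad
\RC(\Lambda,n,K)=\tfrac12\RC_m+\tfrac12\RC_{n-m}.
\]
\end{definition}

A model is identified here with its loss function. XHF write $b(\mathbf{x}_i)$ in their definition, but their proofs apply the complexity to deviations of the loss, which requires this identification.

\subsection{Main assumptions}

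\begin{enumerate}
\item[\textbf{H1.}] Each $Q(b,\cdot)$ is integrable, and the suprema over $\Lambda$ that appear below are measurable.
\item[\textbf{H2.}] The observations are i.i.d., and the folds are chosen independently of their values.
\item[\textbf{H3.}] The second moment $s^2=\E\rho_1^2$ is positive and finite.
\end{enumerate}

These are the parts of assumptions A1, A2 and A5 of XHF that we use, with their implicit measurability convention written out. Their A3 and A4 are not needed. To recover their parameters, put
\begin{equation}\label{eq:theta}
B^2=\sup_{b\in\Lambda}\var Q(b,z),\qquad
\theta=\frac{\E\sup_be_1(b)^2}{\sup_b\E e_1(b)^2}=\frac{ms^2}{B^2}\geqslant1.
\end{equation}
Thus $\theta$ is the ratio in A5 for a sample the size of one fold.

\section{Upper bounds for CV errors with i.i.d.\ data}

We begin with a single round.

\begin{lemma}[Mean and variance of the round-$q$ gap]\label{lem:round}
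Under H1--H3, $\E U_q\leqslant\RC_m$ and $\var U_q\leqslant2s^2$.
\end{lemma}

Averaging over the rounds gives a tail bound at every level.

\begin{theorem}[Upper bound for the average gap]\label{thm:gap}
Under H1--H3, for every $t>0$,
\begin{equation}\label{eq:gap}
\Pr\big(\Ub>\RC_m+t\big)\leqslant\frac{2(1+V)s^2}{Kt^2}.
\end{equation}
\end{theorem}

The theorem of XHF corresponds to four choices of $t$.

\begin{theorem}[Upper bounds for the CV error; XHF, Theorem 3.2]\label{thm:main}
Assume H1--H3. Let $\varpi\in(0,1]$ and $c>0$, and put
\[
L=\log\frac1\varpi,\qquad \ell=\frac1c\log\frac2\varpi,\qquad
\psi=\|\rho_1\|_{\Psi_1},\qquad
D=\Big(\frac{\theta-1}{\theta}+1\Big)\frac{1+2V}{K}.
\]
Take $\varsigma$ and $\kappa$ from any row of the following table whose condition holds, with $D/0=\infty$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{clll}
&\text{condition}&\varsigma&\kappa\\ \hline
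\mathrm{(a)}&\|\rho_1\|_{\Psi_2}<\infty&2B\sqrt{\theta L/m}&D/(2L)\\
\mathrm{(b)}&Q\leqslant M&2M\sqrt{\theta L/m}\quad&D/(2L)\\
\mathrm{(c)}&\psi<\infty,\ \varpi\geqslant2e^{-2c}\quad&\psi\sqrt{2\ell}&4D/\ell\\
\mathrm{(d)}&\psi<\infty,\ \varpi<2e^{-2c}&\psi\ell&8D/\ell^2
\end{array}
\]
Then, with probability at least $(1-\kappa)^+$,
\begin{equation}\label{eq:strong}
\Ub\leqslant2\,\RC(\Lambda,n,K)+\varsigma.
\end{equation}
On this event, simultaneously for all $b_1,\dots,b_K\in\Lambda$,
\begin{equation}\label{eq:cv}
\frac1K\sum_{q=1}^K\mathcal{R}_s^q(b_q)\leqslant\frac1K\sum_{q=1}^K\mathcal{R}_t^q(b_q)+2\,\RC(\Lambda,n,K)+\varsigma.
\end{equation}
\end{theorem}

Rows (a) and (b) are part~1 of the original theorem, and rows (c) and (d) are part~2. XHF print eq.~\eqref{eq:cv} with the same $b$ in all rounds. Read literally, that version always holds, whatever the conventions for $V$ and $\RC$, because both averages equal the mean loss of $b$ on the whole sample. The substance of the theorem is eq.~\eqref{eq:strong}. This is what their proof sets out to show, and it covers the models actually fitted in $K$-CV.

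Theorem~\ref{thm:gap} is somewhat stronger than Theorem~\ref{thm:main}. Its complexity term is $\RC_m$ in place of $\RC_m+\RC_{n-m}$. Its factor $1+V$ replaces $(2-1/\theta)(1+2V)$. It also shows that the subgaussian condition in row (a) is unnecessary.

\section{The correlation and complexity terms}

Conditioning on the folds one at a time gives a companion to Theorem~\ref{thm:gap} that does not involve $V$.

\begin{proposition}\label{prop:free}
Under H1--H3, $\Pr(\Ub>\RC_m+t)\leqslant4s^2/(Kt^2)$ for every $t>0$. Consequently, Theorem~\ref{thm:main} remains true with $V$ replaced by $1/2$ in row (a) and by $0$ in rows (b)--(d).
\end{proposition}

The normalization of $V$ therefore matters only in row (a), where omitting it costs at most a factor of $2$ in $\kappa$. For eq.~\eqref{eq:strong}, that cost cannot be avoided.

\begin{example}[$V$ must be normalized]\label{ex:rare}
Fix $n$ and $K$. Let $\Lambda$ consist of one model whose loss is Bernoulli with mean $p$, and let $p\to0$. Then $\theta=1$, $s^2\sim p/m$ and $\RC_k\leqslant2p$. With probability $np(1-p)^{n-1}$, exactly one observation has loss $1$, and then $\Ub=2/n$. Hence, for fixed $t\in(0,2/n)$,
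\[
\Pr\big(\Ub>2\,\RC(\Lambda,n,K)+t\big)\geqslant\big(n^2t^2-o(1)\big)\frac{s^2}{Kt^2}.
\]
Taking $t$ close to $2/n$ shows that the constant $4$ in Proposition~\ref{prop:free} is optimal. Now choose $\varpi$ so that $\varsigma=t$ in row (a). If $V$ were replaced by $\sum_{l\geqslant1}|\gamma_l|$, which is at most $2Ks^2\to0$, that row would give the constant $2+o(1)$. So eq.~\eqref{eq:strong} would fail.
\end{example}

The same data explain why we do not start from the one-round theorem of XHF, their Theorem~3.1. Its subgaussian case asserts that $\mathcal{R}_s^q(b)-\mathcal{R}_t^q(b)\leqslant2\RC_m+2s\sqrt L$ with probability at least $1-\varpi$. For $\varpi=p^2$ the right side tends to $0$, while the left side equals $1/m$ with probability at least $mp(1-p)^{n-1}$. That case is therefore false as stated.

\begin{example}[The complexity must be that of the losses]\label{ex:loss}
Let $m=1$ and let $y$ be a fair sign. Let $\Lambda$ consist of the two constant predictors $\pm1/32$, with loss $\mathbf{1}\{yb<0\}$. Then $B=1/2$, $\theta=1$ and
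\[
U_q=\max_{b\in\Lambda}\big(\mathcal{R}_s^q(b)-\mathcal{R}_t^q(b)\big)=\frac12-\frac1{2(K-1)}\sum_{j\ne q}y_qy_j.
\]
The products $y_iy_j$ with $i<j$ are orthonormal and have mean zero. Thus $V=1$, and $\Ub\to1/2$ in probability as $K\to\infty$. Row (a) with $L=1/16$ has $\varsigma=1/4$ and $\kappa=24/K\to0$. The complexity of the \emph{predictions} is at most $1/16$ at every sample size. Using it in eq.~\eqref{eq:strong} or eq.~\eqref{eq:cv} would give $\Ub\leqslant3/8$ with probability tending to one, a contradiction.
\end{example}

\section{Conclusion}

The upper bound of XHF follows from two facts about one round of $K$-CV: the gap has mean at most $\RC_m$ and variance at most $2s^2$. The tail assumptions serve only to express $s$ through other parameters.

Two limits should be noted. First, the proof uses independence between folds, and we do not treat the separate results of XHF for $\beta$-mixing data. Second, it does not justify the value $V=0$ used in their two-fold lasso simulations. When $K=2$ we have $U_1=U_2$, so $V=1$ unless the gap is constant. For a class fixed in advance, Theorem~\ref{thm:gap} then gives $\RC_m+\sqrt{20}\,s$ as a valid $90\%$ upper bound for $\Ub$.

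\appendix
\section{Mathematical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The functions $e_1,\dots,e_K$ are i.i.d., so we may take $q=1$. By convexity, $\E\|e_{-1}\|^2\leqslant s^2$. In particular, $U_1\leqslant\|e_1\|+\|e_{-1}\|$ is square integrable.

\smallskip
\noindent\emph{1. The mean.} The function $e_1-e_{-1}$ is the average of the identically distributed functions $e_1-e_j$, $j\geqslant2$. Also, exchanging $z_{1,i}$ with $z_{2,i}$ whenever $\omega_i=-1$ leaves the law of the data unchanged. These two facts and the triangle inequality give
\begin{equation}\label{eq:mean}
\E U_1\leqslant\E\|e_1-e_2\|
=\E\Big\|\frac1m\sum_{i=1}^m\omega_i\big(Q(\cdot,z_{1,i})-Q(\cdot,z_{2,i})\big)\Big\|
\leqslant\RC_m.
\end{equation}

\noindent\emph{2. The variance.} By the triangle inequality,
\[
\big|U_1-\|e_{-1}\|\big|\leqslant\|e_1\|,\qquad
\big|U_1-\|e_1\|\big|\leqslant\|e_{-1}\|.
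\]
Let $G$ be the conditional mean of $U_1$ given folds $2,\dots,K$. Since $e_1$ is independent of these folds, the second inequality yields $\big|G-\E\|e_1\|\big|\leqslant\|e_{-1}\|$. In mean square, $G$ is the function of folds $2,\dots,K$ closest to $U_1$, and $\E G$ is the constant closest to $G$. Therefore
\begin{equation}\label{eq:var}
\begin{aligned}
\var U_1&=\E(U_1-G)^2+\E(G-\E G)^2\\
&\leqslant\E\big(U_1-\|e_{-1}\|\big)^2+\E\big(G-\E\|e_1\|\big)^2
\leqslant\E\|e_1\|^2+\E\|e_{-1}\|^2\leqslant2s^2.
\end{aligned}
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Permuting the folds permutes the $U_q$ and fixes $\Ub$, so $\cov(U_q,\Ub)$ does not depend on $q$. By eq.~\eqref{eq:var},
\begin{equation}
\var\Ub=\cov(U_1,\Ub)=\frac1K\sum_{l=0}^{K-1}\gamma_l\leqslant\frac{(1+V)\gamma_0}{K}\leqslant\frac{2(1+V)s^2}{K}.
\end{equation}
Since $\E\Ub\leqslant\RC_m$ by eq.~\eqref{eq:mean}, Chebyshev's inequality gives eq.~\eqref{eq:gap}.
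\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\kappa<\infty$, so that $\varsigma>0$. We have $\RC_m\leqslant2\,\RC(\Lambda,n,K)$, and $(1+V)/K\leqslant D$ because $\theta\geqslant1$. By Theorem~\ref{thm:gap}, eq.~\eqref{eq:strong} fails with probability at most $2Ds^2/\varsigma^2$. It remains to compare this number with $\kappa$.

In rows (a) and (b), $\varsigma^2\geqslant4s^2L$ by eq.~\eqref{eq:theta}, using $B\leqslant M$ in row (b). So the number is at most $D/(2L)=\kappa$.

In rows (c) and (d), every $u>\psi$ satisfies $1+s^2/(2u^2)\leqslant\E e^{\rho_1/u}<2$, whence $s^2\leqslant2\psi^2$. So the number is at most $4D\psi^2/\varsigma^2=\kappa/2$.

Finally, eq.~\eqref{eq:cv} follows from eq.~\eqref{eq:strong} because $\mathcal{R}_s^q(b_q)-\mathcal{R}_t^q(b_q)\leqslant U_q$.
\end{proof}

This completes the proof of the main theorem. The remaining argument is used only in Section~4.

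\begin{proof}[Proof of Proposition~\ref{prop:free}]
We follow the martingale method of \citet{Yur74}. Let $\Ub_j$ be $\Ub$ computed with $e_j$ replaced by $0$. The replacement changes $U_j$ by at most $\rho_j$ and every other $U_q$ by at most $\rho_j/(K-1)$. Hence $|\Ub-\Ub_j|\leqslant2\rho_j/K$.

Let $\E_j$ denote conditional expectation given the first $j$ folds. The operators $\Delta_j=\E_j-\E_{j-1}$ are mutually orthogonal projections in $L^2$. Moreover $\Delta_j\Ub_j=0$, because the folds are independent and $\Ub_j$ does not involve fold $j$. Thus
\[
\var\Ub=\sum_{j=1}^K\E\big(\Delta_j(\Ub-\Ub_j)\big)^2\leqslant\sum_{j=1}^K\E(\Ub-\Ub_j)^2\leqslant\frac{4s^2}{K}.
\]
Chebyshev's inequality and eq.~\eqref{eq:mean} give the tail bound.

Now take $t=\varsigma$, and use $B\leqslant M/2$ in row (b) and $s^2\leqslant2\psi^2$ in rows (c) and (d). The four failure probabilities are at most $1/(KL)$, $1/(4KL)$, $4/(K\ell)$ and $8/(K\ell^2)$. Each is at most the corresponding $\kappa$ with the stated value of $V$.
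\end{proof}

\end{document}
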